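# Convergence of modified progressive hedging to local minima of stochastic integer programs under generic penalty weights

Claude

*Autonomous unpublished manuscript*

## Abstract

Christiansen, Dandurand, Eberhard and Oliveira showed that the limit points of a modified progressive hedging (PH) method for stochastic mixed-integer programming (SMIP) are stationary for a limiting penalty function. Such points need not be feasible or locally optimal. We establish both properties for bounded two-stage linear SMIPs with relatively complete recourse and exactly solved subproblems.

First, every limit point is feasible if the penalty coefficients $\rho^n$ tend to infinity, the multipliers are $o(\rho^n)$, and the scenario weights converge to a positive vector outside finitely many hyperplanes. Secondly, every limit point is a local minimum of the SMIP if, in addition, the penalty function is $C^2$ near the origin, the multipliers converge, $\rho^{n+1}/\rho^n\to1$ and $\sum_n1/\rho^n=\infty$. The first-stage iterates then converge at the rate $O(1/\rho^n)$ for generic costs. They do so for all costs if the penalty is quadratic, $\rho^n$ is nondecreasing, and the multipliers and weights are eventually fixed. Thirdly, for generic costs and weights, a quadratic penalty, a fixed multiplier step and any given starting point, every sufficiently large constant penalty yields linear convergence to a strict local minimum of the expected cost. Examples show that the conditions on the weights, the series and the costs cannot be omitted.

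**Keywords** Stochastic mixed-integer programming · Progressive hedging · Gauss–Seidel methods · Error bounds

**Mathematics Subject Classification** 90C15 · 90C11 · 49M27

## 1 Introduction

A two-stage stochastic mixed-integer program (SMIP) consists of one mixed-integer problem per scenario, linked by the requirement that all scenarios share their first-stage decision. Progressive hedging (PH) [1] relaxes this link and alternates between solving penalised scenario problems and averaging their solutions. It converges on convex problems. With integer variables it is a successful heuristic, although it can cycle [2].

Most guarantees in the integer setting concern algorithms that add further machinery. Frank–Wolfe steps yield the Lagrangian dual bound [3]. Global optima can be obtained by branching [4, 5], by a master problem with nonconvex cuts [6], or by excluding visited decisions [7]. Penalty methods stay closer to PH [8–11], but their limit points may be merely partial minima or stationary points of an infeasibility measure. Progressive decoupling [12, 13] uses a multiplier step smaller than the penalty and converges on nonconvex problems when started near a suitable solution; see [14, 15] for related local results. Convergence results from arbitrary starting points are available for differences of convex and weakly convex functions [16] and for smooth objectives with Boolean variables [17]. These classes do not include the discontinuous value functions produced by integer recourse.

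The closest work is that of Christiansen, Dandurand, Eberhard and Oliveira [18], who treat PH as a Gauss–Seidel method with varying multipliers, penalty coefficients and scenario weights. Their main result [18, Theorem 36] states that each limit point is stationary for a limiting, rescaled objective. When the penalty is unbounded, a limit point is feasible exactly when it is a local minimum of a limiting regularisation. The theorem does not say when this happens, and [18, Example 2] shows that it can fail. Moreover, the costs disappear from the limiting objective. The theorem does describe feasible limit points, in parentheses, as locally optimal for the SMIP, but our Example 2 shows that this needs a further hypothesis.

We strengthen this theorem for bounded problems with relatively complete recourse. For unbounded penalties, we determine exactly which limiting weights can cause infeasibility, and show that they lie in finitely many hyperplanes. For all other weights, under a slow growth condition satisfied by $\rho^n=n+1$, a penalty function that is $C^2$ near the origin and convergent multipliers, every limit point is a local minimum of the SMIP. Theorem 14 states this and gives two settings in which the first-stage iterates converge at the rate $O(1/\rho^n)$. For a large constant quadratic penalty, a fixed multiplier step, and generic weights and costs, Theorem 17 gives linear convergence without assuming a start near a solution. We do not claim global optimality, and Theorem 17 does not cover classical PH, whose multiplier step equals the penalty.

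Several tools are borrowed. The decomposition into cross-sections comes from [18], and the error bounds are those of Hoffman [19] and Robinson [20]. Divergence of $\sum_n1/\rho^n$ is the usual step-size condition for averaged proximal methods on convex problems [21]. Lemma 11 is in the spirit of exact regularisation of linear programs [22]. We also use a level-crossing argument familiar from stochastic approximation [23] and finite-length arguments of the kind found in [24].

Section 2 states the problem and the algorithm. Section 3 derives estimates on a single cross-section, and Sect. 4 treats the weights and feasibility. The main theorems are proved in Sect. 5. Section 6 contains the examples and Sect. 7 concludes.

## 2 Problem setting and algorithmic framework

Let $S$ be a finite set of at least two scenarios with probabilities $p_s>0$. The first-stage set $X$, in a Euclidean space $\mathbb X$, is defined by linear inequalities in $x$. The recourse set $Y_s(x)$ is defined by linear inequalities in $(x,y)$. In both sets, specified components must be integer. Put

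$$K_s:=\{(x,y)\mid x\in X,\ y\in Y_s(x)\},\qquad K:=\prod_{s\in S}K_s,\qquad f_s(x,y):=p_s(c^\top x+d_s^\top y).$$

We write $\mathbf x=(x_s)_{s\in S}$, $\mathbf y=(y_s)_{s\in S}$ and $\mathbf z=(z,\dots,z)$, and denote by $\mathcal N$ the subspace of all vectors $\mathbf z$. The SMIP is

$$\min\Big\{f(\mathbf x,\mathbf y):=\sum_{s\in S}f_s(x_s,y_s)\ \Big|\ (\mathbf x,\mathbf y)\in K,\ \mathbf x\in\mathcal N\Big\}.\tag{1}$$

The expected cost of $z\in X$ is $Q(z):=\min\{f(\mathbf z,\mathbf y)\mid(\mathbf z,\mathbf y)\in K\}$, and a minimiser $\mathbf y$ is an *optimal recourse* at $z$. The next two assumptions follow from those of [18] and hold throughout.

**Assumption 1** Each $K_s$ is non-empty and bounded, and $Y_s(x)\neq\emptyset$ for all $x\in X$ and $s\in S$.

**Assumption 2** The penalty function $\psi:\mathbb X\to\mathbb R$ is differentiable and strongly convex with modulus $m>0$, and $\min\psi=\psi(0)=0$.

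Thus $\nabla\psi$ is continuous, $\psi(u)\ge\frac m2\|u\|^2$ and $\langle\nabla\psi(u),u\rangle\ge m\|u\|^2$. We call $\psi$ *quadratic* if $\psi(u)=\frac12u^\top Mu$ with $M$ symmetric positive definite.

### 2.1 The Gauss–Seidel iterations

Let $\Lambda:=\{(\lambda_s)_{s\in S}\mid\sum_s\lambda_s=0\}$ and $\Delta:=\{\pi\in\mathbb R^S_{>0}\mid\sum_s\pi_s=1\}$.

---

**Algorithm 1** Given $z^0\in\mathbb X$, for $n=0,1,\dots$:

1. Choose $\lambda^n\in\Lambda$, $\rho^n>0$ and $\pi^n\in\Delta$.
2. For each $s\in S$, let $(x_s^n,y_s^n)$ be any global minimiser over $K_s$ of $f_s(x,y)+\langle\lambda_s^n,x\rangle+\rho^n\pi_s^n\psi(z^n-x)$.
3. Let $z^{n+1}$ be the minimiser of $z\mapsto\sum_s\pi_s^n\psi(z-x_s^n)$.

---

This is the iteration of [18, Algorithm 1], with the second-stage consensus variables eliminated by [18, Proposition 3]. Our $(\mathbf x^n,\mathbf y^n,z^n)$ is the mid-iteration point of that paper. We use the notation

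$$\mathbf u^n:=\mathbf z^n-\mathbf x^n,\quad\sigma_n:=\|z^{n+1}-z^n\|,\quad t_n:=1/\rho^n,\quad\gamma_n:=\rho^n\sigma_n,\quad\ell_n:=1+\|\lambda^n\|.$$

Since $\lambda^n\in\Lambda$, the optimal values in Line 2 sum to

$$e_n:=f(\mathbf x^n,\mathbf y^n)-\langle\lambda^n,\mathbf u^n\rangle+\rho^n\sum_s\pi_s^n\psi(u_s^n).\tag{2}$$

Strong convexity in Line 3 gives

$$\sum_s\pi_s^n\psi(z^{n+1}-x_s^n)\le\sum_s\pi_s^n\psi(u_s^n)-\frac m2\sigma_n^2.\tag{3}$$

Put $\theta_n:=\max_s|\rho^{n+1}\pi_s^{n+1}/(\rho^n\pi_s^n)-1|$. Using $(\mathbf x^n,\mathbf y^n)$ as a trial point at step $n+1$ and applying (3), we obtain

$$e_{n+1}\le e_n-\frac m2\rho^n\sigma_n^2+\|\lambda^{n+1}-\lambda^n\|\,\|\mathbf u^n\|+\theta_n\rho^n\sum_s\pi_s^n\psi(u_s^n).\tag{4}$$

Using any $\bar z\in X$ with an optimal recourse as a trial point at step $n$, we obtain

$$e_n\le Q(\bar z)+\rho^n\psi(z^n-\bar z).\tag{5}$$

The letter $C$ denotes positive constants that do not depend on $n$ and may change from line to line.

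## 3 Properties of the cross-sections

Fixing all integer components of $(\mathbf x,\mathbf y)$ at a value $J$ divides $K$ into finitely many non-empty polytopes $K^J$, the *cross-sections*. Their mutual distances are at least one.

**Definition 1** Let $F^J:=\{(\mathbf x,\mathbf y)\in K^J\mid\mathbf x\in\mathcal N\}$. We call $J$ *consistent* if $F^J\ne\emptyset$, and then set $v_J:=\min_{F^J}f$ and $Z_J:=\operatorname{argmin}_{F^J}f$.

The local minima of (1) are exactly the points of the sets $Z_J$. Let $J_n$ be the cross-section containing $(\mathbf x^n,\mathbf y^n)$, and put $\mu_s^n:=\rho^n\pi_s^n\nabla\psi(u_s^n)$. First-order optimality in Line 2 shows that

$$(\mathbf x^n,\mathbf y^n)\ \text{ minimises }\ f(\mathbf x,\mathbf y)+\langle\lambda^n-\mu^n,\mathbf x\rangle\ \text{ over }K^{J_n}.\tag{6}$$

Hoffman's theorem [19] states that for each matrix $A$ there is a constant $H_A$ such that $\operatorname{dist}(x,\{x'\mid Ax'\le b\})\le H_A\|[Ax-b]_+\|$ for all $x$ and all $b$ for which the system is solvable.

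**Lemma 3** *There is $H>0$ such that, for all consistent $J$, all $(\mathbf x,\mathbf y)\in K^J$ and all $z\in\mathbb X$, with $\mathbf u=\mathbf z-\mathbf x$,*

$$\operatorname{dist}((\mathbf x,\mathbf y),F^J)\le H\|\mathbf u\|,\qquad f(\mathbf x,\mathbf y)\ge v_J-H\|\mathbf u\|,\tag{7a}$$

$$\operatorname{dist}((\mathbf x,\mathbf y),Z_J)\le H\big(\|\mathbf u\|+[f(\mathbf x,\mathbf y)-v_J]_+\big).\tag{7b}$$

**Proof** Apply Hoffman's theorem to the finitely many systems defining $F^J$ and $Z_J$, noting that $\|x_s-x_{s'}\|\le2\|\mathbf u\|$. The bound on $f$ follows from the first distance bound because $f$ is linear. □

Fix $\pi\in\Delta$ and suppose that $\nabla\psi$ is Lipschitz near the origin. Choose $\varepsilon_0>0$ so that $\nabla\psi$ has Lipschitz modulus $L$ on the ball of radius $2\varepsilon_0$. By compactness, we may also require that $J$ be consistent whenever some $(\mathbf x,\mathbf y)\in K^J$ has $\operatorname{dist}(\mathbf x,\mathcal N)\le\varepsilon_0$. Put $\eta:=\min\{1,1/(2LH)\}$.

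**Definition 2** Step $n$ is *regular* if $\|\mathbf u^n\|\le\varepsilon_0$, $\sigma_n\le\varepsilon_0$ and $\pi_s^n\ge\pi_s/2$ for all $s$. It is *short* if $\gamma_n\le\eta$, and *long* otherwise.

**Lemma 4** *There is a constant $C$, depending only on the problem data, $\psi$ and $\pi$, such that at every regular step:*

1. *$\|\sum_s\mu_s^n\|\le L\gamma_n$ and $\|\mathbf u^n\|\le C(\ell_nt_n+\sigma_n)$;*
2. *$e_n\ge v_{J_n}-C\ell_n^2t_n$;*
3. *if the step is short, then $e_n\le v_{J_n}+C\ell_n^2t_n$ and $\operatorname{dist}((\mathbf x^n,\mathbf y^n),Z_{J_n})\le C\ell_n^2t_n$.*

**Proof** Line 3 gives $\sum_s\pi_s^n\nabla\psi(z^{n+1}-x_s^n)=0$, and the bound on $\sum_s\mu_s^n$ follows from the Lipschitz property. We now drop the index $n$ and put $\alpha:=\frac m2\min_s\pi_s$, so that $\langle\mu,\mathbf u\rangle\ge\alpha\rho\|\mathbf u\|^2$. For $(\hat{\mathbf z},\hat{\mathbf y})\in F^J$, write $\hat{\mathbf z}-\mathbf x=\mathbf u+(\hat{\mathbf z}-\mathbf z)$. Then (6) yields

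$$f(\mathbf x,\mathbf y)-f(\hat{\mathbf z},\hat{\mathbf y})+\alpha\rho\|\mathbf u\|^2\le\ell\|\mathbf u\|+L\gamma\|z-\hat z\|.\tag{8}$$

Here $\|z-\hat z\|\le\|\mathbf u\|+\|(\mathbf x,\mathbf y)-(\hat{\mathbf z},\hat{\mathbf y})\|$.

Take the nearest point of $F^J$. By (7a), inequality (8) becomes $\alpha\rho\|\mathbf u\|^2\le C(\ell+\gamma)\|\mathbf u\|$, which proves Part 1.

By (2) and (7a), $e\ge v_J-(H+\ell)\|\mathbf u\|+\frac\alpha2\rho\|\mathbf u\|^2$. Minimising over $\|\mathbf u\|$ proves Part 2.

For Part 3, put $g:=f(\mathbf x,\mathbf y)-v_J$ and take the nearest point of $Z_J$ in (8). By (7b) and $LH\gamma\le\frac12$, we have $g\le C\ell\|\mathbf u\|+\frac12[g]_+$. Part 1 gives $\|\mathbf u\|\le C\ell t$, so $[g]_+\le C\ell^2t$. Both claims follow from (2), (7b) and $\psi(u_s)\le\frac L2\|u_s\|^2$. □

Some results need a genericity condition on the costs.

**Definition 3** Let $\mathcal V$ be the set of vertices of the polytopes $\{(\mathbf x,\mathbf y)\in F^J\mid\mathbf x=\mathbf z\}$, where $J$ ranges over the consistent cross-sections and $z$ ranges over the first-stage parts of the vertices of all the sets $F^{J'}$. The costs are *nondegenerate* if $f$ is injective on $\mathcal V$.

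The set $\mathcal V$ is finite and does not depend on the costs. At feasible points $f=c^\top z+\sum_sp_sd_s^\top y_s$, so the degenerate cost vectors $(c,(d_s)_s)$ lie in finitely many hyperplanes.

**Lemma 5** *Let the costs be nondegenerate. Then the values $v_J$ are distinct and each $Z_J$ is a single point $(\bar{\mathbf z},\bar{\mathbf y})$. If $Q(\bar z)=v_J$, then $\bar{\mathbf y}$ is the only optimal recourse at $\bar z$, and $\bar z$ is a strict local minimum of $Q$ on $X$.*

**Proof** See Appendix A. □

## 4 The theory of balanced weights

Let $\phi(z):=\min_{x\in X}\psi(z-x)$. This function is continuous and vanishes exactly on $X$. For a large penalty, every scenario selects a point that almost attains $\phi(z^n)$. The iteration can stall outside $X$ if the pulls of these points cancel.

**Definition 4** A vector $\pi\in\Delta$ is *balanced* if there are $z\notin X$ and $x_s\in X$ such that

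$$\psi(z-x_s)=\phi(z)\quad\text{for all }s\in S,\qquad\sum_s\pi_s\nabla\psi(z-x_s)=0.$$

We call $(z,\mathbf x)$ a *witness* for $\pi$, and denote the set of balanced vectors by $\mathcal B$.

The set $\mathcal B$ depends only on $X$, $\psi$ and $|S|$.

**Proposition 6** *The set $\mathcal B$ is contained in finitely many proper affine subspaces of the affine hull of $\Delta$. Moreover, given $p\in\Delta$ and $s_0\in S$, multiplying $p_{s_0}$ by $\theta>0$ and renormalising gives a balanced vector for only finitely many $\theta$.*

**Proof** Fixing the integer components divides $X$ into finitely many polytopes. The *type* of a witness records which polytope contains each $x_s$. We claim that the vectors $g_s:=\nabla\psi(z-x_s)$ depend only on the type.

Let $(z,\mathbf x)$ and $(z',\mathbf x')$ be witnesses of the same type for $\pi$ and $\pi'$. Put $u_s=z-x_s$ and $u_s'=z'-x_s'$. The point $x_s$ minimises $\psi(z-\cdot)$ over a polytope containing $x_s'$, so $\langle g_s,x_s-x_s'\rangle\ge0$. Strong convexity therefore gives

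$$\phi(z')=\psi(u_s')\ge\phi(z)+\langle g_s,z'-z\rangle+\frac m2\|u_s'-u_s\|^2.$$

Averaging with the weights $\pi_s$ removes the linear term, leaving $\phi(z')\ge\phi(z)+\frac m2\sum_s\pi_s\|u_s'-u_s\|^2$. By symmetry $\phi(z)\ge\phi(z')$. Hence $u_s'=u_s$ for all $s$, which proves the claim.

Each $g_s$ is non-zero because $z\notin X$. All vectors with a witness of the given type therefore lie in the subspace $\{\pi\mid\sum_s\pi_sg_s=0\}$, which contains no vertex of the simplex. Also, the equation $\theta p_{s_0}g_{s_0}+\sum_{s\ne s_0}p_sg_s=0$ has at most one solution $\theta$. There are finitely many types, so both statements follow. □

In particular, every sufficiently small non-zero change to the penalty of one scenario produces unbalanced weights.

**Proposition 7** *Let $\pi\in\Delta\setminus\mathcal B$, let $\varepsilon>0$ and let $D\subset\mathbb X$ be bounded. There are $\delta>0$ and $N$ with the following property. If $z^0\in D$, $n\ge N$, and $\|\pi^k-\pi\|+\ell_kt_k\le\delta$ for all $k\le n$, then $\|\mathbf u^n\|\le\varepsilon$ and $\sigma_n\le\varepsilon$.*

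**Proof** Comparing $z^{k+1}$ in Line 3 with a point of $X$ gives $\frac m2\operatorname{dist}(z^{k+1},X)^2\le\max_{X-X}\psi$. We may thus enlarge $D$ to a compact set containing all iterates.

Take $\delta\le\frac12\min_s\pi_s$. By Assumption 1, a point attaining $\phi(z^k)$ extends to a point of every $K_s$. Comparison in Line 2, followed by (3), gives

$$\psi(u_s^k)\le\phi(z^k)+C\delta,\qquad\phi(z^{k+1})\le\phi(z^k)+C\delta-\frac m2\sigma_k^2,\tag{9}$$

where $C$ does not depend on $\delta$.

Fix $r>0$. There is $\bar\sigma>0$ such that, for all small $\delta$, every such step with $\phi(z^k)\ge r$ has $\sigma_k\ge\bar\sigma$. Otherwise we could choose steps for which both $\delta$ and the step length tend to zero. By compactness, (9) and the optimality condition of Line 3, a limit of these steps would be a witness for $\pi$.

Reduce $\delta$ so that $C\delta\le\min\{r,m\bar\sigma^2/4\}$. Then $\phi(z^k)$ falls by at least $m\bar\sigma^2/4$ whenever it is at least $r$, and from a value below $r$ it cannot rise above $2r$. Hence $\phi(z^n)\le2r$ for $n\ge N:=1+\lceil4\max_D\phi/(m\bar\sigma^2)\rceil$. Now (9) bounds both $\frac m2\|u_s^n\|^2$ and $\frac m2\sigma_n^2$ by $3r$. It remains to choose $r$ small enough. □

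**Corollary 8** *Suppose that $\rho^n\to\infty$, $\lambda^n/\rho^n\to0$ and $\pi^n\to\pi\in\Delta\setminus\mathcal B$. Then $\mathbf u^n\to0$ and $\sigma_n\to0$. The integer components of $x_s^n$ are eventually independent of both $s$ and $n$, and every limit point of $(\mathbf x^n,\mathbf y^n)$ is feasible for (1).*

**Proof** The iterates are bounded, so for each $\varepsilon$ we may apply Proposition 7 from a sufficiently late iteration. It follows that $x_s^{n+1}-x_{s'}^n\to0$ for all $s,s'$, so the integer components eventually coincide. The last claim holds because $K$ is closed. □

## 5 Analysis of the Gauss–Seidel sequence

Corollary 8 makes no use of the costs. To obtain optimality, we examine $e_n$ on the scale $t_n$, while allowing the cross-section to change at every step.

### 5.1 On the local optimality of limit points

**Assumption 9** (Slow growth)

1. $\pi^n\to\pi\in\Delta\setminus\mathcal B$ and $\lambda^n\to\lambda$.
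2. $\rho^n\to\infty$, $\rho^{n+1}/\rho^n\to1$ and $\sum_n1/\rho^n=\infty$.
3. $\psi$ is twice continuously differentiable near the origin.

By Corollary 8, all sufficiently late steps are then regular. We put $M:=\nabla^2\psi(0)$, which is positive definite, and use the inner product $\langle\mathbf a,\mathbf a'\rangle_*:=\sum_s\pi_sa_s^\top Ma_s'$.

**Lemma 10** *Under Assumption 9, there is $v\in\mathbb R$ such that $v_{J_n}=v$ at all sufficiently late short steps. The sequences $\beta_n:=\rho^n(e_n-v)$, $\gamma_n$ and $\mathbf a^n:=\rho^n\mathbf u^n$ are bounded, and*

$$\beta_{n+1}\le\beta_n-\frac m4\gamma_n^2+o(1).\tag{10}$$

**Proof** Throughout, $n$ is large. Lemma 4 gives $\|\mathbf u^n\|\le Ct_n(1+\gamma_n)$. The last two terms of (4) are therefore at most $C(\|\lambda^{n+1}-\lambda^n\|+\theta_n)t_n(1+\gamma_n^2)$. The factor in the first parentheses tends to zero, so

$$e_{n+1}\le e_n-t_n\Big(\frac m4\gamma_n^2-o(1)\Big).\tag{11}$$

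Put $\alpha_0:=m\eta^2/8$. By (11) and Lemma 4, there is $C_0$ such that

- at a long step, $e_{n+1}\le e_n-\alpha_0t_n$;
- at a short step, $|e_n-v_{J_n}|\le C_0t_n$ and $e_{n+1}\le e_n+t_n$.

The sequence $e_n$ is bounded below by Lemma 4(2), and $\sum_nt_n=\infty$. Hence there are infinitely many short steps. Let $v$ be the least value that $v_{J_n}$ takes at infinitely many of them. All late short steps then have $v_{J_n}\ge v$.

Suppose that $e_n<v-C_0t_n$. Then step $n$ is long, and

$$e_{n+1}<v-(C_0+\alpha_0)t_n\le v-C_0t_{n+1},$$

because $t_{n+1}/t_n\to1$. By induction all later steps would be long, which is impossible. Hence $\beta_n\ge-C_0$.

Next, put $C_1:=C_0+2$. The inequality $e_n\le v+C_1t_n$ holds for infinitely many $n$, and we show that it passes from $n$ to $n+1$. At a long step, $e_{n+1}\le v+(C_1-\alpha_0)t_n\le v+C_1t_{n+1}$. At a short step, $v_{J_n}\le v+(C_0+C_1)t_n$. There are finitely many values $v_J$, so this forces $v_{J_n}=v$. Consequently $e_{n+1}\le v+(C_0+1)t_n\le v+C_1t_{n+1}$.

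Thus $\beta_n$ is bounded and $v_{J_n}=v$ at late short steps. Dividing (11) by $t_n$, and using $\beta_{n+1}t_{n+1}/t_n=\beta_{n+1}+o(1)$, gives (10). Then $\gamma_n$ is bounded by (10), and $\mathbf a^n$ is bounded by Lemma 4(1). □

Lemma 10 still permits infinitely many long steps, on cross-sections where the iterate is far from optimal. We exclude these next. Call a subsequence *critical for $J$* if $J_n=J$ and $\gamma_n\to0$ along it.

**Lemma 11** *Let Assumption 9 hold and let $J$ have a critical subsequence. There is a vector $\mathbf a^J$ with $\sum_s\pi_sa_s^J=0$ such that*

$$f(\mathbf x,\mathbf y)+\langle\lambda,\mathbf x\rangle-\langle\mathbf a^J,\mathbf x\rangle_*\ge v\qquad\text{for all }(\mathbf x,\mathbf y)\in K^J.\tag{12}$$

*Along every subsequence critical for $J$, we have $\mathbf a^n\to\mathbf a^J$ and $\beta_n\to-\frac12\|\mathbf a^J\|_*^2$, and (12) eventually holds with equality at $(\mathbf x^n,\mathbf y^n)$.*

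**Proof** Refine a critical subsequence so that $\mathbf a^n\to\mathbf a$ and all points $(\mathbf x^n,\mathbf y^n)$ lie in the relative interior of one face $G$ of $K^J$. Then $\mu_s^n\to\pi_sMa_s$, and Lemma 4(1) gives $\sum_s\pi_sa_s=0$.

By (6), every point of $G$ minimises $f+\langle\lambda^n-\mu^n,\cdot\rangle$ over $K^J$. In the limit, every point of $G$ minimises $f+\langle\lambda,\cdot\rangle-\langle\mathbf a,\cdot\rangle_*$ over $K^J$. By Lemma 4(3) and compactness, $G$ meets $Z_J$. At a common point this function equals $v_J$, which is $v$ by Lemma 10. Thus (12) holds for $\mathbf a$, with equality on $G$.

Substituting this equality into (2) and multiplying by $\rho^n$ gives

$$\beta_n=\langle\lambda-\lambda^n,\mathbf a^n\rangle-\langle\mathbf a,\mathbf a^n\rangle_*+(\rho^n)^2\sum_s\pi_s^n\psi(t_na_s^n)\ \longrightarrow\ -\tfrac12\|\mathbf a\|_*^2.$$

It remains to show that $\mathbf a$ depends only on $J$. Let $\mathbf a'$ arise from another such refinement. Evaluate (12) for $\mathbf a'$ at $(\mathbf x^n,\mathbf y^n)$ and subtract the equality for $\mathbf a$. This gives $\langle\mathbf a-\mathbf a',\mathbf x^n\rangle_*\ge0$. As $\mathbf a-\mathbf a'$ is $*$-orthogonal to $\mathcal N$, we obtain $\langle\mathbf a-\mathbf a',\mathbf a^n\rangle_*\le0$, and so $\langle\mathbf a-\mathbf a',\mathbf a\rangle_*\le0$. Adding the symmetric inequality yields $\mathbf a=\mathbf a'$.

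Every subsequence of a critical subsequence has a refinement of this kind. The claims therefore hold along the whole critical subsequence. □

**Proposition 12** *Under Assumption 9, $\beta_n$ converges and $\gamma_n\to0$.*

**Proof** Suppose that $\liminf\beta_n<\limsup\beta_n$. Choose $\bar\beta$ strictly between these limits and different from the finitely many numbers $-\frac12\|\mathbf a^J\|_*^2$. There are infinitely many $n$ with $\beta_n\le\bar\beta<\beta_{n+1}$. Along them, (10) gives $\gamma_n\to0$ and $\beta_n\to\bar\beta$. Passing to a subsequence with constant $J_n$ contradicts Lemma 11. Hence $\beta_n$ converges, and (10) gives $\gamma_n\to0$. □

### 5.2 On the convergence of the whole sequence

The sets $Z_J$ need not be singletons, and several cross-sections may recur. The next result shows that, for a quadratic penalty, the iterates cannot drift among them.

**Proposition 13** *Let Assumption 9 hold with $\psi$ quadratic. Suppose that $\lambda^n=\lambda$, $\pi^n=\pi$ and $\rho^{n+1}\ge\rho^n$ for all large $n$. Then $\sum_{k\ge n}\sigma_k=O(t_n)$.*

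**Proof** Let $n$ be large, so that $J=J_n$ occurs infinitely often. By Proposition 12 and Lemma 11, the number $\kappa:=\frac12\|\mathbf a^J\|_*^2=-\lim_k\beta_k$ is the same for all such $J$. Moreover, $(\mathbf x^n,\mathbf y^n)$ lies in the face $G^J$ of $K^J$ on which (12) is an equality. For $(\mathbf x,\mathbf y)\in G^J$, $z\in\mathbb X$ and $t>0$, completing the square gives

$$f(\mathbf x,\mathbf y)+\langle\lambda,\mathbf x\rangle+\frac1{2t}\|\mathbf z-\mathbf x\|_*^2=v-\kappa t+\frac1{2t}\|\mathbf z-\mathbf x-t\mathbf a^J\|_*^2.\tag{13}$$

Put $\xi^n:=\mathbf u^n-t_n\mathbf a^{J_n}$, $h_n:=\|\xi^n\|_*$ and $\hat\sigma_n:=\|\mathbf z^{n+1}-\mathbf z^n\|_*$. Then $h_n=o(t_n)$ and $e_n=v-\kappa t_n+h_n^2/(2t_n)$.

Since $z^{n+1}=\sum_s\pi_sx_s^n$, the $*$-projection of $\xi^n$ onto $\mathcal N$ is $\mathbf z^n-\mathbf z^{n+1}$. In particular $\hat\sigma_n\le h_n$. Using $(\mathbf x^n,\mathbf y^n)$ as a trial point at step $n+1$, we obtain from (13)

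$$h_{n+1}\le\|\mathbf z^{n+1}-\mathbf x^n-t_{n+1}\mathbf a^{J_n}\|_*\le(h_n^2-\hat\sigma_n^2)^{1/2}+\sqrt{2\kappa}\,(t_n-t_{n+1}).\tag{14}$$

We claim that $h_n\le C\hat\sigma_n$. Let $P$ be the projection of $G^J$ onto the $\mathbf x$-variables. The polyhedron $P+\mathcal N$ contains the origin, because $Z_J\subseteq G^J$, so the cone it generates is closed. That cone contains $-\mathbf a^k$ for all large $k$ with $J_k=J$, and hence contains $-\mathbf a^J$. Thus $-t\mathbf a^J\in P+\mathcal N$ for all small $t>0$.

Consequently, the linear system $\hat{\mathbf x}\in P$, $\hat{\mathbf z}-\hat{\mathbf x}=t_n\mathbf a^J$ is solvable. The pair $(\mathbf x^n,z^n)$ has residual $\xi^n$ in this system. Hoffman's constant does not depend on the right-hand side, so there is a solution with $\|\hat{\mathbf z}-\mathbf z^n\|_*\le Ch_n$.

By (13), $\mathbf x^n$ is the $*$-projection of $\mathbf z^n-t_n\mathbf a^J$ onto $P$, so $\langle\xi^n,\hat{\mathbf x}-\mathbf x^n\rangle_*\le0$. Since $\hat{\mathbf x}-\mathbf x^n=\xi^n+\hat{\mathbf z}-\mathbf z^n$, it follows that

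$$h_n^2\le\langle\xi^n,\mathbf z^n-\hat{\mathbf z}\rangle_*=\langle\mathbf z^n-\mathbf z^{n+1},\mathbf z^n-\hat{\mathbf z}\rangle_*\le C\hat\sigma_nh_n.$$

This proves the claim. Now (14) gives $h_{n+1}\le qh_n+\sqrt{2\kappa}(t_n-t_{n+1})$ for some fixed $q<1$. Summation yields $(1-q)\sum_{k\ge n}h_k\le h_n+\sqrt{2\kappa}\,t_n$, and $\sigma_k\le Ch_k$ completes the proof. □

We can now state the first main result.

**Theorem 14** *Let Assumptions 1 and 2 hold. Run Algorithm 1 from any $z^0$ with $\rho^n\to\infty$, $\lambda^n/\rho^n\to0$ and $\pi^n\to\pi\in\Delta\setminus\mathcal B$.*

1. *Every limit point of $(\mathbf x^n,\mathbf y^n)$ is feasible for (1). The first-stage integer components reach a fixed consensus after finitely many iterations.*
2. *If Assumption 9 holds, then there is $v$ such that $v_{J_n}=v$ for all large $n$, and*
$$\|\mathbf z^n-\mathbf x^n\|+|f(\mathbf x^n,\mathbf y^n)-v|+\operatorname{dist}((\mathbf x^n,\mathbf y^n),Z_{J_n})=O(1/\rho^n).$$
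*In particular, every limit point is a local minimum of (1) with value $v$.*
3. *Suppose, in addition to Assumption 9, that either*

   *(a) the costs are nondegenerate, or*

   *(b) $\psi$ is quadratic, and eventually $\lambda^n$ and $\pi^n$ are constant and $\rho^n$ is nondecreasing.*

   *Then there is $\bar z\in X$ with $\|z^n-\bar z\|=O(1/\rho^n)$, and every limit point of $\mathbf y^n$ is an optimal recourse at $\bar z$. In case (a), $\mathbf y^n$ converges at the same rate and $\bar z$ is a strict local minimum of $Q$ on $X$.*

**Proof** Part 1 is Corollary 8. By Proposition 12, all late steps are short, so Part 2 follows from Lemmas 4 and 10 and the linearity of $f$.

In case (a) of Part 3, Lemma 5 shows that $J_n$ is eventually constant and that $Z_{J_n}$ is a single point. The rates then follow from Part 2. In case (b), the rate follows from Proposition 13.

In both cases $\rho^n\psi(z^n-\bar z)=O(t_n)$ and $e_n\to v$, so (5) gives $v\le Q(\bar z)$. Every limit point $(\bar{\mathbf z},\bar{\mathbf y})$ is feasible with value $v$. Hence $Q(\bar z)=v$ and $\bar{\mathbf y}$ is an optimal recourse. Lemma 5 gives the last claim. □

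**Remark 1** The algorithm assumptions of [18, Assumption 29] imply that $\lambda^n$ converges and that $\pi^n$ converges in $\Delta$. When the penalty is unbounded, the only hypothesis that Part 1 adds to those of [18, Theorem 36] is therefore $\pi\notin\mathcal B$. Parts 1 and 2 need neither monotone penalties nor summable changes of the multipliers and weights.

### 5.3 Constant penalty coefficients

We now keep the penalty fixed and update the multipliers at every iteration.

**Assumption 15** (Constant parameters) The costs are nondegenerate, $\psi(u)=\frac12u^\top Mu$ is quadratic, $\pi^n\equiv\pi\in\Delta\setminus\mathcal B$ and $\rho^n\equiv\rho$. For a fixed $\tau>0$,

$$\lambda_s^{n+1}=\lambda_s^n+\tau\pi_sM(x_s^n-z^{n+1}),\qquad s\in S.$$

This update preserves $\Lambda$. For $\rho>\tau$, it is the progressive decoupling algorithm [12] with elicitation parameter $\rho-\tau$. We write $t=1/\rho$. In this subsection, constants may depend on $\tau$, $z^0$ and $\lambda^0$, but not on $\rho$ unless we say so.

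**Lemma 16** *Under Assumption 15, there is $R$ such that, for all sufficiently large $\rho$, some step $n^*$ is regular and short and has $\ell_{n^*}\le R$.*

**Proof** See Appendix A. □

**Theorem 17** *Let Assumptions 1 and 15 hold, and fix $\tau>0$, $z^0\in\mathbb X$ and $\lambda^0\in\Lambda$. There is $\bar\rho$ such that, for every $\rho\ge\bar\rho$, the sequence $(\mathbf x^n,\mathbf y^n,z^n,\lambda^n)$ converges R-linearly to a point $(\bar{\mathbf z},\bar{\mathbf y},\bar z,\bar\lambda)$. The pair $(\bar{\mathbf z},\bar{\mathbf y})$ is a local minimum of (1), $\bar{\mathbf y}$ is the only optimal recourse at $\bar z$, and $\bar z$ is a strict local minimum of $Q$ on $X$.*

**Proof** *Identification of the limit.* Take $n^*$ from Lemma 16, put $J=J_{n^*}$, and write $Z_J=\{(\bar{\mathbf z},\bar{\mathbf y})\}$. By Lemma 4 and (5),

$$\|z^{n^*}-\bar z\|\le Ct,\qquad v_J-Ct\le e_{n^*}\le Q(\bar z)+Ct.$$

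We always have $Q(\bar z)\le v_J$, and there are finitely many $J$. So $Q(\bar z)=v_J$ for large $\rho$, and Lemma 5 gives the stated optimality properties. Finiteness also makes the constants and thresholds below uniform in $J$.

*Localisation.* Fix any $R'$. For large $\rho$, every step with $\|z^n-\bar z\|\le R't$ and $\|\lambda^n\|\le R'$ has $J_n=J$. Indeed, consider any sequence of such steps with $\rho\to\infty$. By (5), $e_n\le v_J+O(t)$ along it. Then (2) shows that $\mathbf u^n\to0$ and that every limit point has the form $(\bar{\mathbf z},\mathbf y')$ with $f(\bar{\mathbf z},\mathbf y')\le Q(\bar z)$. Thus $\mathbf y'=\bar{\mathbf y}$, and the steps eventually select $J$.

*Estimates on $K^J$.* In the rest of the proof we use the $*$-inner product and omit its subscript. Write $\lambda_s^n=\pi_sM\omega_s^n$, and put $\zeta^n:=\mathbf z^n-\bar{\mathbf z}$ and $\mathbf r^n:=\mathbf x^n-\mathbf z^{n+1}$. Both $\omega^n$ and $\mathbf r^n$ are orthogonal to $\mathcal N$, and $\omega^{n+1}=\omega^n+\tau\mathbf r^n$. If $J_n=J$, then testing (6) at $(\bar{\mathbf z},\bar{\mathbf y})$ gives

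$$f(\mathbf x^n,\mathbf y^n)-v_J+\langle\omega^n,\mathbf r^n\rangle+\rho\|\mathbf r^n\|^2+\frac\rho2\big(\|\zeta^{n+1}\|^2-\|\zeta^n\|^2+\|\zeta^{n+1}-\zeta^n\|^2\big)\le0.\tag{15}$$

We combine (15) with two lower bounds on $f(\mathbf x^n,\mathbf y^n)-v_J$.

Let $\Omega$ be the set of $\omega\perp\mathcal N$ for which $(\bar{\mathbf z},\bar{\mathbf y})$ minimises $f+\langle\omega,\cdot\rangle$ over $K^J$. It is non-empty by linear programming duality. For $\omega^*\in\Omega$, we have $f(\mathbf x^n,\mathbf y^n)-v_J\ge-\langle\omega^*,\mathbf r^n\rangle$. Put $V_n:=\rho\|\zeta^n\|^2+\tau^{-1}\|\omega^n-\omega^*\|^2$. For $\rho\ge\tau$, (15) gives the standard progressive decoupling inequality

$$V_{n+1}\le V_n-\rho\|\zeta^{n+1}-\zeta^n\|^2-\tau^{-1}\|\omega^{n+1}-\omega^n\|^2.\tag{16}$$

Next, Lemma 3 with $z=z^{n+1}$ gives $f(\mathbf x^n,\mathbf y^n)-v_J\ge\alpha_1\|\zeta^{n+1}\|-C\|\mathbf r^n\|$ for some $\alpha_1>0$. Insert this into (15) and maximise over $\|\mathbf r^n\|$ to obtain

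$$\alpha_1\|\zeta^{n+1}\|+\frac\rho2\big(\|\zeta^{n+1}\|^2-\|\zeta^n\|^2\big)\le\frac t4(C+\|\omega^n\|)^2.$$

Hence

$$\|\zeta^{n+1}\|\le\max\{\|\zeta^n\|,\ C(1+\|\omega^n\|)^2t\}.\tag{17}$$

For a fixed $\omega^*$ we have $V_{n^*}\le C$. As long as the steps select $J$, (16) keeps $\|\omega^n\|\le C$, and then (17) keeps $\|\zeta^n\|\le Ct$. Choose $R'$ large enough to cover these bounds. Localisation and induction show that $J_n=J$ for all $n\ge n^*$.

*Linear convergence.* Fix $\rho$, on which constants may now depend. This last part is the usual polyhedral argument; compare [13]. Let $T$ be the map $(\zeta^n,\omega^n)\mapsto(\zeta^{n+1},\omega^{n+1})$ obtained by restricting Line 2 to $K^J$. It is single-valued by strong convexity. Its graph is a finite union of polyhedra, by the optimality conditions for convex quadratic programs. By (6), its fixed points form the set $\{0\}\times\Omega$.

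Robinson's theorem [20] states that a multifunction whose graph is a finite union of polyhedra is locally upper Lipschitz at each point. Applied to $(I-T)^{-1}$ at the origin, it shows that the distance to $\{0\}\times\Omega$ is at most a constant times the step length, once the step is small.

By (16), the steps tend to zero. Measure lengths in the norm defining $V_n$ and take the nearest $\omega^*$ in (16). The distance to $\{0\}\times\Omega$ then eventually decreases by a fixed factor at each step, and it bounds the step length. Thus $(z^n,\lambda^n)$ converges R-linearly, with $z^n\to\bar z$. So does $\mathbf x^n=\mathbf z^{n+1}+\mathbf r^n$. Finally, (15) and (7b) give the same for $\mathbf y^n$. □

## 6 Sharpness of the assumptions

In the examples, piecewise linear scenario costs are modelled with bounded second-stage variables, using one binary variable for a minimum of two linear functions. The stated costs include the factor $p_s$. In Examples 2–4, $\psi(u)=\frac12u^2$ and $X$ is an interval. There $\mathcal B=\emptyset$, because the nearest point of $X$ is unique.

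**Example 1** (Every balanced vector can fail) This extends [18, Example 2]. Let $\pi\in\mathcal B$ have the witness $(z,\hat{\mathbf x})$. Give scenario $s$ the cost $\|x-\hat x_s\|_1$, and take $z^0=z$, $\lambda^n\equiv0$ and $\pi^n\equiv\pi$. The point $\hat x_s$ minimises the penalty and is the only minimiser of the cost. Hence $\mathbf x^n=\hat{\mathbf x}$ and $z^n=z\notin X$ for all $n$, whatever the coefficients $\rho^n$. For given $X$ and $\psi$, the set $\mathcal B$ is therefore exactly the set of limiting weights for which Theorem 14(1) can fail.

**Example 2** (The series must diverge) Suppose that $\Theta:=\sum_n1/\rho^n<\infty$. Take $X=[0,\Theta+1]$, scenario costs $p_sx$, $\pi^n\equiv p$, $\lambda^n\equiv0$ and $z^0=\Theta+1$. Then $x_s^n=z^{n+1}=z^n-t_n$, so $z^n\to1$. The limit is feasible, but the only local minimum is $0$.

For nondecreasing $\rho^n$, this run satisfies the hypotheses of [18, Theorem 36]. The parenthetical assertions of local optimality there thus require an additional condition. Among the schedules $\rho^n=(n+1)^a$ with $a>0$, the conclusion of Theorem 14(2) holds for all instances exactly when $a\le1$.

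**Example 3** (The rate is exact, and degenerate costs matter) Take $X=[-1,1]$, scenario costs $\min\{x,-3x\}$ and $2|x|$, $\pi^n\equiv(\frac23,\frac13)$, $\lambda^n\equiv0$ and $\rho^n=n+10$.

Suppose that $-6t_n\le z^n\le-3t_n$. In scenario 1, the branch with cost $x$ has optimal value $z^n-\frac34t_n$, while the other branch has value at least $-3z^n-\frac{27}4t_n$, which is larger. Hence $x_1^n=z^n-\frac32t_n$. Also $x_2^n=0$, and so $z^{n+1}=\frac23z^n-t_n$, which lies in $[-6t_{n+1},-3t_{n+1}]$.

Starting from $z^0=-0.3$, the iterates therefore tend to $0$ at the exact order $1/\rho^n$. The limit is a local minimum of (1) with optimal recourse, as Theorem 14(3)(b) asserts. However, $Q(z)=-z$ on $X$, so local minimality for $Q$ can fail when the costs are degenerate.

**Example 4** (A constant penalty needs a condition on the costs) Take $X=[-1,1]$ and scenario costs $-|x|$ and $2|x|$. Every local minimum of (1) has $z=0$. If $\rho\pi_1\ge1$, then every solution of the first scenario problem has $|x_1|\ge1/(\rho\pi_1)$, for any $z^n$ and $\lambda^n$. With such a constant penalty, no multiplier rule gives convergence to a local minimum, although Theorem 14(3)(b) covers this instance. The obstruction is the inexactness of smooth augmented Lagrangians noted in [25].

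**Remark 2** The adaptive weight rule of [18, Sect. 6.1.3] does not automatically avoid $\mathcal B$. It increases $\rho\pi_s$ by an amount proportional to $\rho\pi_s\|z-x_s\|$. With two scenarios, $X=\{0,1\}$ and a quadratic penalty, the two increments are equal for as long as the scenarios disagree. Persistent disagreement thus drives the weights to the balanced vector $(\frac12,\frac12)$. Freezing the weights at an unbalanced vector removes this difficulty.

## 7 Conclusions

For bounded two-stage SMIPs with relatively complete recourse, the stationarity theorem of [18] can be strengthened to feasibility and local optimality without changing the Gauss–Seidel steps. With unbounded penalties, feasibility depends on the limiting weights, and the exceptional weights lie in finitely many hyperplanes. Under the remaining conditions of Assumption 9, local optimality is guaranteed exactly when $\sum_n1/\rho^n$ diverges. For nondegenerate costs and unbalanced weights, a large constant quadratic penalty with a fixed multiplier step gives linear convergence.

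Some limitations remain. Local optimality compares only points with the same first-stage integer components, so it gives no bound on the global optimality gap. The threshold $\bar\rho$ is not explicit, and the linear rate depends on $\rho$. We do not know whether the condition $\rho^{n+1}/\rho^n\to1$ can be removed.

## Appendix A: Proofs of selected results

### A.1 Proof of Lemma 5

**Proof** Every vertex of every $F^J$ belongs to $\mathcal V$. Injectivity of $f$ on $\mathcal V$ therefore shows that each $Z_J$ is a single vertex $(\bar{\mathbf z},\bar{\mathbf y})$ and that the values $v_J$ are distinct.

The feasible points with first-stage part $\bar z$ form finitely many polytopes whose vertices lie in $\mathcal V$. So the optimal recourse at $\bar z$ is unique, and it equals $\bar{\mathbf y}$ when $Q(\bar z)=v_J$.

Suppose in this case that $z^k\in X\setminus\{\bar z\}$, $z^k\to\bar z$ and $Q(z^k)\le v_J$. Let $\mathbf y^k$ be an optimal recourse at $z^k$. Every limit point of $\mathbf y^k$ is an optimal recourse at $\bar z$, so $\mathbf y^k\to\bar{\mathbf y}$. For large $k$, the point $(\mathbf z^k,\mathbf y^k)$ then lies in $F^J$ and has value at most $v_J$. This contradicts $Z_J=\{(\bar{\mathbf z},\bar{\mathbf y})\}$. □

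### A.2 Proof of Lemma 16

**Proof** Take $\delta$ and $N$ from Proposition 7 with $\varepsilon=\varepsilon_0$ and $D=\{z^0\}$. Since $x_s^k\in X$ and $z^{k+1}\in\operatorname{conv}X$, each update changes the multiplier by at most a constant. Hence there is $R_0$, independent of $\rho$, with $\ell_k\le R_0$ for $k\le N$.

Let $R\ge R_0$ be specified later. The constants below depend on neither $R$ nor $\rho$, but the required size of $\rho$ may depend on $R$. Suppose that $n\ge N$, that $\ell_k\le R$ for all $k\le n$, and that steps $N,\dots,n$ are long. For $\rho\ge R/\delta$, these steps are regular.

Let $N\le k\le n$. Since $t\le\sigma_k/\eta$, Lemma 4(1) gives $\|\mathbf u^k\|\le C\ell_k\sigma_k$. Also $\|\lambda^{k+1}-\lambda^k\|\le C\|\mathbf u^k\|$, because $\|\mathbf x^k-\mathbf z^{k+1}\|_*\le\|\mathbf u^k\|_*$. Together with (4), in which $\theta_k=0$, this gives for large $\rho$

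$$\ell_{k+1}\le\ell_k(1+C\sigma_k),\qquad e_{k+1}\le e_k-\frac m4\rho\sigma_k^2.\tag{A1}$$

Put $g_k:=e_k-\min_Kf+1$. Minimising over $\mathbf u^k$ in (2) gives $g_k\ge1-C\ell_k^2t$. Since $\ell_{n+1}\le R+C$, we have $g_k\ge0$ for $N\le k\le n+1$ when $\rho$ is large. If $R^2t\le1$, then (2) and Lemma 4(1) also give

$$g_k\le C_2(1+\rho\sigma_k^2),\qquad N\le k\le n,$$

for some constant $C_2$. Thus $\gamma_k^2\ge\rho g_k/(2C_2)$ when $g_k>2C_2$, while $\gamma_k>\eta$ in all cases. It follows that $1/\gamma_k\le\chi(g_k)$ for the nonincreasing function

$$\chi(g):=\eta^{-1}\mathbf 1_{[0,2C_2]}(g)+\sqrt{2C_2t/g}.$$

By (A1),

$$\frac m4\sigma_k\le\frac{g_k-g_{k+1}}{\gamma_k}\le\int_{g_{k+1}}^{g_k}\chi(g)\,dg.$$

Since $g_N\le C_2(1+\rho\varepsilon_0^2)$ and $t\le1$, summation gives

$$\frac m4\sum_{k=N}^n\sigma_k\le\frac{2C_2}\eta+2\sqrt{2C_2tg_N}\le C.\tag{A2}$$

Now (A1) and (A2) give $\ell_{n+1}\le R_0\exp(C_3)$, where $C_3$ depends on neither $R$ nor $\rho$. Choose $R:=R_0\exp(C_3)$. By induction, $\ell_k\le R$ up to and including the first short step $n^*\ge N$. Such a step exists by (A2), because every long step has length greater than $\eta t$. It is regular by Proposition 7. □
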